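# How Much Generalization Does Domain Decomposition Cost Extended Physics-Informed Neural Networks (XPINNs)?

Claude

*Autonomous unpublished manuscript*

## Abstract

Extended physics-informed neural networks (XPINNs) split the domain of a partial differential equation (PDE) into $N$ subdomains and train one network on each. The bounds of Hu, Jagtap, Karniadakis and Kawaguchi suggest a tradeoff: each piece of the solution may be simpler, but splitting the data can cost a factor $\sqrt N$. These are upper bounds, and they leave open whether the cost is real. We prove that it is, and we find its exact worst-case order. Consider a second-order linear PDE in dimension $d\ge2$, a solution in the Barron ball of two-layer ReLU$^k$ networks, and $n$ noisy residual points. For $N$ up to nearly $n^{d/(d+2k-2)}$, the best residual loss attainable from local data has order
$$
N^{\frac{d-1}{2d+2k-3}}\;n^{-\frac{d+2k-3}{2d+2k-3}}.
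$$
The lower bound holds for every architecture and for subdomains of every shape. It survives a large budget of messages from a helper who knows the solution. When $N$ is a small power of $n$, it also holds with exact interface data, and for XPINNs coupled by the usual interface losses. As $d\to\infty$ the rate tends to $\sqrt{N/n}$, so neither exponent in the earlier bound can be improved uniformly in the dimension. We also obtain a polynomial separation between PINNs and local methods with noise-free data.

## 1 Introduction

Physics-informed neural networks (PINNs) [2] solve a PDE by fitting a network to the equation at sampled points. XPINNs [3] assign a separate sub-net to each subdomain and join neighboring sub-nets through interface losses. This allows parallel training, but each sub-net sees only a fraction of the data.

Hu, Jagtap, Karniadakis and Kawaguchi [1] analyzed this tradeoff in Barron spaces. They bound the residual generalization error of a PINN by a power of the Barron norm times $n^{-1/2}$, up to a logarithm. For an XPINN they apply the same bound on each subdomain. With $N$ equal subdomains and no decrease in the norm, the result is $\sqrt{N/n}$. A larger upper bound does not show that a method is worse, however. Indeed, regression over Sobolev balls can be localized essentially without loss in the rate [13, 14]. For Barron balls, sharp rates are known when one estimator sees all the data [7, 8, 9]. To our knowledge, the effect of a spatial decomposition on these rates has not been determined.

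In this study, we show that decomposition has a polynomial cost on Barron balls, and we identify the exponent. First, we prove a lower bound for all estimators that predict from the labels in a set of relative volume $1/N$, even with substantial side information. Second, we match it on a cubic partition. The upper bound is expressed through the local Barron norms and gives a sharp form of the comparison in [1]. Third, we transfer the lower bound to XPINNs with interface losses, in which every sub-net depends indirectly on all the data.

The cost has a geometric origin. The kink of a neuron lies on a hyperplane, which crosses about $N^{1-1/d}$ of the $N$ cubes. A PINN learns this neuron once, while an XPINN must learn it in each of these cubes. Our hard solutions are sums of random ridge waves. They contain just enough directions to look like a generic isotropic field from inside any set of volume $1/N$, although they have far fewer degrees of freedom.

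Section 2 describes the problem and the estimators. Section 3 states the main results, and Section 4 gives analytical examples. Section 5 concludes and lists the limitations. The appendices contain the proofs and the related work.

## 2 Preliminaries

### 2.1 PDE Problem

Let $\Omega=(-1,1)^d$ with $d\ge2$, and let $P$ be the uniform probability measure on $\Omega$. We consider $\mathcal Lu^*=f$ in $\Omega$ with $u^*=g$ on $\partial\Omega$.

**Assumption 2.1.** (Second-order operator). We have $\mathcal L=\sum_{|\alpha|\le2}a_\alpha(x)\partial^\alpha$, where each $a_\alpha$ is $K$-Lipschitz and bounded by $K$. Moreover, $\sum_{|\alpha|=2}|a_\alpha(x)|\ge1/K$ for all $x$.

This is Assumption 3.1 of [1] with a nonvanishing principal part. It covers the Poisson, heat and wave operators.

As in the minimax theory of PINNs [5, 6], the residual data are
$$
Y_j=f(X_j)+\xi_j,\qquad j=1,\dots,n,
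$$
where $X_j\sim P$ and $\xi_j\sim N(0,1)$ are all independent. Section 4.3 treats noise-free data. Following the comparison in [1], we measure the population residual loss
$$
\mathcal R(\hat f)=\int_\Omega(\hat f-f)^2\,dP .
$$
For an XPINN with sub-nets $u_i$, we take $\hat f=\mathcal Lu_i$ on the $i$-th subdomain.

### 2.2 Barron Space

Fix an integer $k\ge3$ and let $\sigma_k(t)=\max(t,0)^k$. For a signed measure $\mu$ on $S^{d-1}\times[-2\sqrt d,2\sqrt d]$ with total variation $\|\mu\|$, put
$$
u_\mu(x)=\int\sigma_k(w\cdot x-b)\,d\mu(w,b).
$$

**Definition 2.1.** (Global and local Barron norms). For a function $u$ on $\Omega$ and a cube $Q\subset\Omega$, let
$$
\begin{aligned}
\|u\|_{\mathcal B}&=\inf\{\|\mu\|:u=u_\mu\text{ on }\Omega\},\\
[u]_Q&=\inf\{\|\mu\|:u-u_\mu\text{ is a polynomial of degree at most }k\text{ on }Q\}.
\end{aligned}
$$

The unit ball $\mathbb B=\{\|u\|_{\mathcal B}\le1\}$ is compact in $C^2(\overline\Omega)$. It is the closure of the two-layer networks whose outer weights have $\ell^1$ norm at most one. This is the depth-two Barron space of [1] for the activation $\sigma_k$, up to normalization.

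Throughout, $c$ and $C$ are positive constants depending only on $d,k,K$, and
$$
D=2d+2k-3,\qquad \beta=\frac{d+2k-3}{D},\qquad \gamma=\frac{d-1}{D},\qquad r_{n,N}=N^\gamma n^{-\beta}.
$$
Note that $1-\beta=d/D$. For $N=m^d$, the *cubic partition* divides $\Omega$ into $N$ congruent cubes.

### 2.3 Local Estimators and XPINN

**Definition 2.2.** (Local estimator). Fix a finite measurable partition $(\Omega_i)$ of $\Omega$ and measurable sets $E_i$ with $\Omega_i\subset E_i\subset\Omega$ and $P(E_i)\le1/N$. An estimator $\hat f$ is *$N$-local with budget $q$* if its restriction to each $\Omega_i$ is a measurable function of the following:

1. the boundary data $g$, all the locations $X_j$, and the labels $Y_j$ with $X_j\in E_i$;
2. $\ell_i$ exact measurements, that is, values at $u^*$ of continuous linear functionals on $C^2(\overline\Omega)$;
3. a message of $b_i$ bits, which may be any measurable function of $u^*$ and all the data.

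We require $\sum_i(\ell_i+b_i)\le q$. The functionals and the numbers $\ell_i,b_i$ may depend on the locations and on auxiliary randomness that is independent of the data and of $u^*$.

The subdomains may be thin or disconnected, and the sets $E_i$ may overlap. The sub-nets may have any depth and any training algorithm. A PINN is $1$-local.

Interface losses create a further dependence between subdomains, so we define the coupled method separately. On the cubic partition, let $n_i$ be the number of residual points in $\Omega_i$. The loss of sub-net $i$ is
$$
\mathcal J_i(u_i)=\frac1{n_i}\sum_{X_j\in\Omega_i}|\mathcal Lu_i(X_j)-Y_j|^2+\rho_i(u_i)+\sum_{l\sim i}\int|T(u_i-u_l)|^2\,d\nu_{il}. \tag{1}
$$
The first term is omitted if $n_i=0$. The last sum runs over the cubes that share a face with $\Omega_i$, and $\nu_{il}$ is any fixed probability measure on that face. The operator $Tv=(\lambda_0v,\lambda_1\nabla v,\lambda_2\mathcal Lv)$, with weights $\lambda_0,\lambda_1,\lambda_2\ge0$, gives the solution, gradient and residual continuity terms of [1, 3, 4].

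The term $\rho_i$ contains the boundary loss and any norm penalty or constraint. For given $g$, it is a fixed convex function from $R\mathbb B$ to $[0,\infty]$, lower semicontinuous in $C^2$ and not identically infinite.

**Definition 2.3.** (XPINN solution). An *XPINN solution of radius $R$* is a measurable data-dependent tuple $(\hat u_i)$ in which each $\hat u_i$ minimizes $\mathcal J_i$ over $R\mathbb B$, with the other sub-nets held fixed.

This includes every joint minimizer of the corresponding total loss.

## 3 Theory

### 3.1 A Lower Bound for Every Decomposition (Theorem 3.1)

**Theorem 3.1.** (A lower bound on local estimators). Let Assumption 2.1 hold. For $B>0$, $N\ge1$ and $n,q\ge0$, set
$$
J=\max\big\{N,\ q,\ (B^2N^{1-1/d}n)^{d/D}\big\}.
$$
Every $N$-local estimator with budget $q$ satisfies
$$
\sup_{u^*\in B\mathbb B\cap C_c^\infty(\Omega)}\mathbb E\,\mathcal R(\hat f)\ \ge\ c\,B^2N^{1-1/d}J^{-1-(2k-3)/d}. \tag{2}
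$$
If $N=m^d$ and $J\ge N^d$, the supremum may be restricted to functions that vanish near every face of the cubic partition.

For $B=1$, the third entry in $J$ equals $nr_{n,N}$. Hence the right side of (2) is $c\,r_{n,N}$ whenever $\max\{N,q\}\le nr_{n,N}$.

This budget is large. By Lemma A.2, $O(n^{1-\beta})$ bits describe all of $f$ to the accuracy of an optimal PINN. The helper may send $N^\gamma n^{1-\beta}$ bits in total and still cannot improve the order of the loss.

The last assertion applies when $B=1$ and $N\le n^{1/D}$. In this range, the bound holds even if all sub-nets are told $u^*$ and all its derivatives on every interface, since these data vanish on the hard solutions.

### 3.2 A Matching Upper Bound (Theorem 3.2)

On the cubic partition, write $S(u)=\sum_{i=1}^N[u]_{\Omega_i}$.

**Theorem 3.2.** (An upper bound by local Barron norms). Let Assumption 2.1 hold, $N=m^d\le n$ and $n\ge2$. There is an XPINN on the cubic partition, without interface terms, such that for every $u^*\in\mathbb B$,
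$$
\mathbb E\,\mathcal R(\hat f)\le C\,N^{-\gamma}S(u^*)^{2d/D}\,n^{-\beta}+C\,\frac{N\log n}{n}. \tag{3}
$$
Each sub-net minimizes a penalized local residual loss over a fixed finite subset of $\mathbb B$. Moreover,
$$
S(u)\le(d+1)N^{1-1/d}\|u\|_{\mathcal B}. \tag{4}
$$

The estimator does not need to know the local norms. For $N=1$ it is a PINN with loss $O(n^{-\beta})$.

### 3.3 A Lower Bound for Coupled XPINNs (Theorem 3.3)

**Theorem 3.3.** (A lower bound with interface losses). Let Assumption 2.1 hold. There are $\eta>0$ and $n_0$, depending only on $d,k,K$, with the following property. If $n\ge n_0$ and $N,R,\lambda_0,\lambda_1,\lambda_2\le n^\eta$, then every XPINN solution of radius $R$ satisfies
$$
\sup_{u^*\in\mathbb B\cap C_c^\infty(\Omega)}\mathbb E\,\mathcal R(\hat f)\ge c\,N^\gamma n^{-\beta}.
$$
This remains true if the weights and regularizers are selected from $n$ such candidates using all the data.

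The number of interface points is unrestricted. The proof uses the fact that a network restricted to a face is a Barron function of only $d-1$ variables. The influence of the neighbors can therefore be compressed into a message within the budget of Theorem 3.1.

### 3.4 Comparing XPINN and PINN by Theorems 3.1 and 3.2

Let $\mathfrak M(n,N)$ be the infimum of $\sup_{u^*\in\mathbb B}\mathbb E\,\mathcal R(\hat f)$ over all $N$-local estimators with budget zero. The infimum includes the choice of the partition.

**Corollary 3.1.** (The cost of decomposition). For $N=m^d\le n$ and $n\ge3$,
$$
c\Big(r_{n,N}+\frac Nn\Big)\le\mathfrak M(n,N)\le C\Big(r_{n,N}+\frac{N\log n}n\Big).
$$
In particular, if $N\le n^{d/(d+2k-2)}/\log^2n$, then
$$
\frac{\mathfrak M(n,N)}{\mathfrak M(n,1)}\asymp N^{(d-1)/(2d+2k-3)}.
$$

Thus, in this range, no shape of subdomain improves on cubes by more than a constant.

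## 4 Analytical Examples Based on Theorems 3.1 and 3.2

### 4.1 Case where Every Decomposition is Worse Than PINN

Take the Poisson equation and $k=3$. In the range of Corollary 3.1, a local method needs a factor of order $N^{\gamma/\beta}$ more residual points to reach the worst-case accuracy of a PINN.

| $d$ | PINN loss | Extra factor in the loss | Extra factor in the data |
|---|---|---|---|
| $2$ | $n^{-5/7}$ | $N^{1/7}$ | $N^{1/5}$ |
| $3$ | $n^{-2/3}$ | $N^{2/9}$ | $N^{1/3}$ |
| $10$ | $n^{-13/23}$ | $N^{9/23}$ | $N^{9/13}$ |
| limit | $n^{-1/2}$ | $N^{1/2}$ | $N$ |

The last row has the exponents of [1]. Suppose that a bound $C_dN^an^{-1/2}$ held for local estimators in every dimension. Taking $N$ of order $n^{1/2}$ and letting $d\to\infty$ would force $a\ge1/2$. Taking $N=1$ shows in the same way that $n^{-1/2}$ cannot be replaced by a faster power.

### 4.2 Illustration of the Sharp Tradeoff

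The dependence on the local norms in (3) is also optimal. Fix $0<S\le N^{1-1/d}$. By (4), the class $\{u\in\mathbb B:S(u)\le S\}$ contains $B\mathbb B$ for $B=S/((d+1)N^{1-1/d})$. Theorems 3.1 and 3.2 then show that its minimax loss among $N$-local estimators has order
$$
n^{-\beta}\Big(\frac{S}{N^{(d-1)/(2d)}}\Big)^{2d/D},
$$
whenever this quantity is at least $CN\log n/n$. Comparing it with the PINN rate on $\mathbb B$ amounts to comparing
$$
N^{(d-1)/(2d)}\quad\text{(PINN)}\qquad\text{versus}\qquad\sum_i[u^*]_{\Omega_i}\quad\text{(XPINN)}.
$$
The right side is at most of order $N^{(d-1)/d}$, which gives the loss factor $N^\gamma$. If it is of order one, the guarantee improves by the same factor $N^\gamma$.

### 4.3 Case of Noise-Free Data

Suppose that $Y_j=f(X_j)$, as in [1]. Let $N\le n$, and let each subdomain, of measure at most $1/N$, use its own labels. These labels are exact measurements. Apply Theorem 3.1 with no noisy labels and budget $n$, treating the locations as auxiliary randomness. It gives
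$$
\sup_{u^*\in\mathbb B}\mathbb E\,\mathcal R(\hat f)\ge c\,N^{1-1/d}\,n^{-1-(2k-3)/d}. \tag{5}
$$
Adding $O(n)$ exact interface measurements changes only the constant.

For comparison, $\mathcal L\mathbb B$ is the closed symmetric convex hull of a bounded family that is Lipschitz, in the uniform norm, in the parameter $(w,b)$. Dudley's bound shows that its worst-case Rademacher complexity is $\mathfrak R_n\le Cn^{-1/2}$. Theorem 1 of [18] applies to bounded, nonnegative, smooth losses. It states that, with probability $1-\delta$, every hypothesis with zero empirical loss has population loss at most $C(\mathfrak R_n^2\log^3n+\log(1/\delta)/n)$.

Hence any PINN in $\mathbb B$ that interpolates the residual data has expected loss at most $Cn^{-1}\log^3n$. For $N=n^\theta$, the bound (5) is polynomially larger as soon as $\theta(d-1)>2k-3$.

## 5 Conclusion

Splitting the data among $N$ subdomains has a real cost on Barron balls. With noisy data, the worst-case factor is $N^{(d-1)/(2d+2k-3)}$, and it approaches the factor $\sqrt N$ of [1] in high dimension. The shape of the subdomains cannot remove this cost. In the stated ranges, neither can exact interface data or interface losses.

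Our results concern the residual loss and ReLU$^k$ targets, and the constants depend on $d$. They do not cover the classes of analytic targets generated by sine or tanh with bounded weights. Theorem 3.3 assumes convex sub-net problems and interface weights at most $n^\eta$, so it does not treat hard interface constraints. We do not claim that the noise-free bound (5) is sharp.

## Appendix A. Preliminary Lemmas

The first lemma is the Radon inversion argument behind the Sobolev embedding of [12].

**Lemma A.1.** Let $t_0=(d+2k+1)/2$. For real $u\in C_c^\infty(\mathbb R^d)$,
$$
\|u\|_{\mathcal B}\le C\int_{S^{d-1}}\Big(\int_{\mathbb R}|\hat u(\tau\omega)|^2(1+|\tau|)^{2k+2}|\tau|^{2d-2}d\tau\Big)^{1/2}d\omega\le C\|u\|_{H^{t_0}(\mathbb R^d)}.
$$

*Proof.* For a smooth function $G$ and $|t|\le\sqrt d$, Taylor's formula gives
$$
G(t)=\pi(t)+\frac1{k!}\int_{-\sqrt d}^{\sqrt d}G^{(k+1)}(b)\,\sigma_k(t-b)\,db,
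$$
where $\pi$ is the Taylor polynomial of degree $k$ at $-\sqrt d$. On this interval, $\pi$ is a combination of the functions $\sigma_k(t-b)$ for $k+1$ fixed values $b\in[-2\sqrt d,-\sqrt d]$. Therefore $\|G(\omega\cdot x)\|_{\mathcal B}\le C\|G\|_{H^{k+1}(\mathbb R)}$.

Fourier inversion in polar coordinates gives $u(x)=c\int_{S^{d-1}}G_\omega(\omega\cdot x)\,d\omega$, where
$$
G_\omega(t)=\int_{\mathbb R}\hat u(\tau\omega)|\tau|^{d-1}e^{i\tau t}d\tau
$$
is real. Plancherel's theorem gives the first inequality. The second follows from the Cauchy–Schwarz inequality on the sphere. ∎

Let $\mathbb B_{e,j}$ be the ball of Definition 2.1 in dimension $e$ with activation $\sigma_j$, and let $p(e,j)=2e/(e+2j+1)$. We write $\mathcal N$ for covering numbers.

**Lemma A.2.** (Entropy [10, 11]). Let $1\le j\le k$, $1\le e\le d$ and $0<\varepsilon\le1$. Then
$$
\log\mathcal N(\varepsilon,\mathbb B_{d,j},L^2)\le C\varepsilon^{-p(d,j)},\qquad
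\log\mathcal N(\varepsilon,\mathbb B_{e,j},L^\infty)\le C\varepsilon^{-p(e,j)}\log(2/\varepsilon).
$$

*Proof.* The first bound is the entropy theorem of Siegel and Xu [10]. By Theorem 3 of [11], each element of $\mathbb B_{e,j}$ is uniformly within $Cs^{-1/p(e,j)}$ of an $s$-neuron network whose outer weights have $\ell^1$ norm at most one. For $e=1$ this is also a classical spline estimate. Rounding the $O(s)$ parameters to a polynomially fine grid gives the second bound. ∎

Differentiation under the integral shows that $\partial^\alpha\mathbb B\subset C\,\mathbb B_{d,k-|\alpha|}$ for $|\alpha|\le2$. We set
$$
p=p(d,k-2),\qquad p'=p(d-1,k-2).
$$
Direct calculation gives $p'<p<2$ and $\beta p/2=1-\beta$.

**Lemma A.3.** (Short messages about a Gaussian). Let $G$ be a centered Gaussian element of a separable Hilbert space, with covariance $\Sigma$. If $W$ takes at most $2^b$ values, where $b\ge0$ is an integer, then
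$$
\mathbb E\|\mathbb E[G\mid W]\|^2\le3\sqrt b\,\|\Sigma\|_{\rm HS}.
$$

*Proof.* The case $b=0$ is trivial. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $\Sigma$. The first $b$ eigendirections contribute at most $\sum_{l\le b}\kappa_l\le\sqrt b\|\Sigma\|_{\rm HS}$.

Let $G'$ be the remaining component, whose covariance has operator norm $\kappa_{b+1}\le\|\Sigma\|_{\rm HS}/\sqrt b$. For an event $\mathcal A$ of positive probability, put $v=\mathbb E[G'\mid\mathcal A]$. Jensen's inequality gives, for $t>0$,
$$
e^{t\|v\|^2}\le\mathbb E[e^{t\langle v,G'\rangle}\mid\mathcal A]\le e^{t^2\kappa_{b+1}\|v\|^2/2}/\Pr(\mathcal A).
$$
Optimizing in $t$ gives $\|v\|^2\le2\kappa_{b+1}\log(1/\Pr(\mathcal A))$. Averaging over the values of $W$ bounds the contribution of $G'$ by $2\kappa_{b+1}b\log2\le2\sqrt b\|\Sigma\|_{\rm HS}$. ∎

## Appendix B. The Random Ridge Construction

For a closed set $\Gamma\subset\overline\Omega$, let $\Gamma^t$ be its open $t$-neighborhood.

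**Proposition B.1.** There are $c_0,\delta_0\in(0,1)$, depending only on $d,k,K$, with the following property. Let $0<\delta\le\delta_0$ and $V>0$, let $M\ge1$ be an integer, and set
$$
\Lambda=\min\{N^{-1},\ \delta^d+\delta M^{-1}N^{-(d-1)/d}\}.
$$
Suppose that
$$
VM\le c_0B^2\delta^{2k-2},\qquad\Lambda(nV+q)\le c_0,\qquad P(\Gamma^{3\delta})\le\min\{c_0,M\delta^{d-1}\}. \tag{6}
$$
Then every $N$-local estimator with budget $q$ has worst-case expected loss at least $cV$ over the functions in $B\mathbb B\cap C_c^\infty(\Omega)$ that vanish near $\Gamma$. The set $\Gamma$ may be empty.

*Proof.* We choose $c_0\le2^{-d-1}$ at the end. The other constants do not depend on it.

**Step 1: the random solution.** Fix a smooth even probability density $\varphi$ supported in $\{1\le|s|\le2\}$, and let $\psi(t)=\int e^{ist}\varphi(s)\,ds$. Let $G_1,\dots,G_M$ be independent centered stationary Gaussian processes on $\mathbb R$ with covariance $\psi$. Their paths are smooth, and $1\le\mathbb E|G_j^{(l)}(t)|^2\le4^l$. Independently, draw $w_1,\dots,w_M$ independently and uniformly from $S^{d-1}$. Put
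$$
U(x)=\delta^2\sqrt{V/M}\,\sum_{j=1}^MG_j(w_j\cdot x/\delta).
$$

Fix $\chi_0\in C_c^\infty(\Omega)$ equal to one on $[-\frac12,\frac12]^d$. Mollifying the indicator of $\Gamma^{2\delta}$ at scale $\delta/2$ gives a function $\chi_1$ that equals one on $\Gamma^\delta$, is supported in $\Gamma^{3\delta}$, and satisfies $|\partial^\alpha\chi_1|\le C_\alpha\delta^{-|\alpha|}$. Define
$$
u=(1-\chi_1)\chi_0U,\qquad F=\mathcal Lu.
$$
We run the estimator with $u^*=u$, so the boundary data are zero. If its messages are undefined for $u\notin B\mathbb B$, we set them to zero there.

**Step 2: the Barron norm.** Fix a unit vector $w$ and let $v(x)=\chi_0(x)G_1(w\cdot x/\delta)$. Then
$$
\mathbb E|\hat v(\zeta)|^2=\int|\hat\chi_0(\zeta-sw/\delta)|^2\varphi(s)\,ds.
$$
For $\omega\in S^{d-1}$, let $\vartheta=|w-(w\cdot\omega)\omega|$. When $1\le|s|\le2$, the vector $\zeta'=\tau\omega-sw/\delta$ satisfies
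$$
1+|\tau|\le3\delta^{-1}(1+|\zeta'|),\qquad|\zeta'|^2\ge(\tau-s\,w\cdot\omega/\delta)^2+\vartheta^2/\delta^2.
$$
Since $\hat\chi_0$ decays rapidly, it follows that
$$
\int_{\mathbb R}\mathbb E|\hat v(\tau\omega)|^2(1+|\tau|)^{2k+2d}d\tau\le C\delta^{-2k-2d}(1+\vartheta/\delta)^{-2d}.
$$
Also $\int_{S^{d-1}}(1+\vartheta/\delta)^{-d}d\omega\le C\delta^{d-1}$. Lemma A.1 and Jensen's inequality give $\mathbb E\|v\|_{\mathcal B}\le C\delta^{-k-1}$. Summing over the $M$ waves,
$$
\mathbb E\|\chi_0U\|_{\mathcal B}\le C\sqrt{VM}\,\delta^{1-k}.
$$

For the remaining part, Leibniz's rule gives
$$
\mathbb E\|\partial^\alpha(\chi_1\chi_0U)\|_{L^2}^2\le C_\alpha V\delta^{4-2|\alpha|}P(\Gamma^{3\delta}).
$$
For an integer $l\ge t_0$, we have $(1+|\zeta|^2)^{t_0}\le C\delta^{-2t_0}(1+|\delta\zeta|^{2l})$. Hence, by (6),
$$
\mathbb E\|\chi_1\chi_0U\|_{H^{t_0}}^2\le CV\delta^{4-2t_0}P(\Gamma^{3\delta})\le CVM\delta^{2-2k}.
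$$
Lemma A.1, Markov's inequality and (6) now give
$$
\Pr(\|u\|_{\mathcal B}>B)\le C\sqrt{c_0}. \tag{7}
$$

**Step 3: the covariance.** We can write $F=\sum_{|\alpha|\le2}c_\alpha\partial^\alpha U$ with deterministic coefficients $|c_\alpha|\le C\delta^{|\alpha|-2}$. Given the directions, $F$ is a centered Gaussian field. With $z=(x-y)/\delta$, its conditional covariance satisfies
$$
|\mathcal K(x,y)|\le CV\sum_{|\alpha|\le4}\Big|\frac1M\sum_{j=1}^Mw_j^\alpha\,\psi^{(|\alpha|)}(w_j\cdot z)\Big|.
$$
In particular, $|\mathcal K|\le CV$.

Each average has mean $\partial^\alpha\Psi(z)$, where $\Psi(z)=\mathbb E\psi(w_1\cdot z)$. The function $\Psi$ is Schwartz, because it is the Fourier transform of a multiple of $\varphi(|\zeta|)|\zeta|^{1-d}\in C_c^\infty(\mathbb R^d)$. Each average has variance at most $C/(M|z|)$, because $\psi$ is Schwartz and $\Pr(|w_1\cdot z|\le t)\le Ct/|z|$ for all $t>0$. Thus
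$$
\mathbb E\,\mathcal K(x,y)^2\le CV^2\min\Big\{1,\ \Big(1+\frac{|x-y|}\delta\Big)^{-d-1}+\frac{\delta}{M|x-y|}\Big\}.
$$
For any measurable $E$, comparison with a ball of the same volume gives $\int_E|x-y|^{-1}dP(y)\le CP(E)^{1-1/d}$. Therefore
$$
\sup_x\int_E\mathbb E\,\mathcal K(x,y)^2\,dP(y)\le CV^2\Lambda\qquad\text{whenever }P(E)\le1/N. \tag{8}
$$
This is the only place where the geometry of the subdomains enters.

We also need moment bounds. On $(-\frac12,\frac12)^d\setminus\Gamma^{3\delta}$, which has measure at least $2^{-d-1}$, we have $F=\mathcal LU$. There the second-order terms contribute a variance of at least
$$
V\,\mathbb E\Big(\sum_{|\alpha|=2}a_\alpha(x)w_1^\alpha\Big)^2\ge cV,
$$
by Assumption 2.1 and the equivalence of norms on quadratic forms. The lower-order terms have standard deviation at most $C\delta\sqrt V$. For $\delta_0$ small enough, we conclude that
$$
cV\le\mathbb E\int F^2dP\le CV,\qquad\mathbb E\int F^4dP\le CV^2. \tag{9}
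$$

**Step 4: what a subdomain can learn.** Condition on the directions, the locations and the auxiliary randomness. Fix $i$ and regard $F$ as a Gaussian element of $L^2(\Omega_i,P)$ with covariance $\Sigma_i$. Let $Z$ be the labels in $E_i$, let $Z'$ be the exact measurements, and let $W$ be the message.

The triple $(F,Z,Z')$ is jointly Gaussian. Hence $F=F_1+F_2+F_3$, where
$$
F_1=\mathbb E[F\mid Z],\qquad F_2=\mathbb E[F\mid Z,Z']-F_1,\qquad F_3=F-\mathbb E[F\mid Z,Z']
$$
are independent centered Gaussians. Their covariances are dominated by $\Sigma_i$, so their Hilbert–Schmidt norms are at most $\|\Sigma_i\|_{\rm HS}$. We bound the three contributions in turn.

- The covariance matrix of $Z$ dominates the identity, so $\mathbb EF_1(x)^2\le\sum_{X_j\in E_i}\mathcal K(x,X_j)^2$.
- The element $F_2$ is a linear function of $Z'-\mathbb E[Z'\mid Z]$. Its covariance has rank at most $\ell_i$, so $\mathbb E\|F_2\|^2\le\sqrt{\ell_i}\|\Sigma_i\|_{\rm HS}$.
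- The element $F_3$ is independent of $(Z,Z')$. Lemma A.3, applied conditionally on $(Z,Z')$, gives $\mathbb E\|\mathbb E[F_3\mid Z,Z',W]\|^2\le3\sqrt{b_i}\|\Sigma_i\|_{\rm HS}$.

On $\Omega_i$, define $\bar F=\mathbb E[F\mid Z,Z',W]$, still under the conditioning above. It is the sum of these three orthogonal contributions. We now sum over $i$ and remove the conditioning. By (8),
$$
\mathbb E\sum_i\sum_{X_j\in E_i}\int_{\Omega_i}\mathcal K(x,X_j)^2dP(x)\le CnV^2\Lambda,\qquad
\mathbb E\sum_i\|\Sigma_i\|_{\rm HS}^2\le CV^2\Lambda.
$$
The Cauchy–Schwarz inequality, $\sum_i(\ell_i+b_i)\le q$ and (6) give
$$
\mathbb E\int\bar F^2dP\le CV\big(nV\Lambda+\sqrt{q\Lambda}\big)\le C\sqrt{c_0}\,V. \tag{10}
$$

**Step 5: the loss.** Let $\Pi$ denote clipping to $[-A,A]$, and put $H=\Pi F-\Pi\hat f$. Then $|H|\le\min\{|F-\hat f|,2A\}$.

On each $\Omega_i$, the estimator is measurable with respect to the information defining $\bar F$. Thus $\mathbb E\int F\,\Pi\hat f\,dP=\mathbb E\int\bar F\,\Pi\hat f\,dP$. Also $F\,\Pi F\ge F^2-F^4/A^2$. By (9) and (10),
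$$
\mathbb E\int HF\,dP\ge cV-CV^2/A^2-CA\,c_0^{1/4}\sqrt V.
$$
Choose $A$ to be a large constant times $\sqrt V$, and then take $c_0$ small. The right side is then at least $cV/2$. By the Cauchy–Schwarz inequality and (9), $\mathbb E\int H^2dP\ge c'V$, with $c'>0$ independent of $c_0$.

On the event $\|u\|_{\mathcal B}\le B$, the function $u$ belongs to the stated class. By (7),
$$
c'V\le\sup_{u^*}\mathbb E\,\mathcal R(\hat f)+4A^2\cdot C\sqrt{c_0}.
$$
Decreasing $c_0$ once more completes the proof. ∎

## Appendix C. Proofs of Main Results

### C.1 Proof of Theorem 3.1

Let $m=N^{1/d}$, which need not be an integer. For a small constant $c_1\le\delta_0$, set
$$
\delta=c_1J^{-1/d},\qquad M=\lceil(m\delta)^{1-d}\rceil,\qquad V=\tfrac12c_0B^2m^{d-1}\delta^{d+2k-3}.
$$
Since $m\delta\le1$, we have $M\le2(m\delta)^{1-d}$, which gives the first condition in (6). Next, $\Lambda\le2\delta^d$, so
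$$
\Lambda(nV+q)\le c_0B^2m^{d-1}n\delta^D+2q\delta^d\le c_0c_1^D+2c_1^d\le c_0
$$
for small $c_1$. Proposition B.1 with $\Gamma=\emptyset$ gives (2).

For the last assertion, let $\Gamma$ be the union of the faces of the cubic partition. If $J\ge N^d$, then $\delta\le c_1m^{-d}$. Hence
$$
P(\Gamma^{3\delta})\le Cm\delta\le Cc_1m^{1-d}.
$$
Since $M\delta^{d-1}\ge m^{1-d}$, the third condition in (6) also holds for small $c_1$. ∎

### C.2 Proof of Theorem 3.2

**Local norms.** Consider a hyperplane with normal $w$, and choose a coordinate $l$ that maximizes $|w_l|$. Within a column of cubes parallel to this axis, the coordinate $x_l$ varies along the hyperplane by at most $d-1$ side lengths. The hyperplane therefore meets at most $(d+1)m^{d-1}$ closed cubes.

A neuron whose hyperplane misses a cube is a polynomial there. Hence $[u_\mu]_{\Omega_i}$ is at most the $|\mu|$-mass of the hyperplanes meeting $\overline{\Omega_i}$. Summing over $i$ proves (4).

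**Nets.** Write $\Omega_i=x_i+h\Omega$ up to its boundary, with $h=1/m$. Let $P_i$ be the uniform probability measure on $\Omega_i$. For $0<t\le1$, define $\mathcal U_t=\{u\in\mathbb B:[u]_{\Omega_i}\le t\}$.

On $\Omega_i$, each $u\in\mathcal U_t$ equals $\pi+u_\mu$. Here $\pi$ is a polynomial of degree at most $k$, and $\mu$ has total variation at most $2t$ and is carried by hyperplanes meeting the closed cube. By homogeneity,
$$
u_\mu(x_i+hy)=h^k\tilde v(y),\qquad\tilde v\in2t\mathbb B.
$$
The function $\mathcal L\pi=\mathcal Lu-\mathcal Lu_\mu$ is bounded by $C$ and lies in a fixed space of bounded dimension. Applying Lemma A.2 to each derivative of $\tilde v$ of order at most two gives, for $\varepsilon\ge n^{-1/2}$,
$$
\log\mathcal N(\varepsilon,\mathcal L\mathcal U_t,L^2(P_i))\le C(th^{k-2}/\varepsilon)^p+C\log n.
$$

For $t\in\{2^{-l}:0\le l\le L\}$ with $L=\lceil\log_2n\rceil$, put
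$$
\varepsilon_t^2=(th^{k-2})^{2d/D}(N/n)^\beta+N/n.
$$
Choose an $\varepsilon_t$-net $\mathcal F_t$ of $\mathcal L\mathcal U_t$ with centers in that set. Since $\beta p/2=1-\beta=d/D$, we can arrange that
$$
\operatorname{pen}(t):=\log|\mathcal F_t|+\log(L+1)\le C(n/N)\varepsilon_t^2+C\log n.
$$

**Selection.** We use Barron's complexity regularization [17]. Choose $\hat t$ and $\hat\phi\in\mathcal F_{\hat t}$ to minimize
$$
\sum_{X_j\in\Omega_i}(Y_j-\phi(X_j))^2+4\operatorname{pen}(t),
$$
and let $\hat f=\hat\phi$ on $\Omega_i$.

For a candidate $\phi$, let $e_\phi=(\phi-f)\mathbf 1_{\Omega_i}$ and
$$
\Delta_\phi=\sum_{j=1}^n\big(e_\phi(X_j)^2-2\xi_je_\phi(X_j)\big).
$$
This is the excess of its squared training error over that of $f$. Since $|e_\phi|\le C$, integrating out the noise gives
$$
\mathbb E\,e^{-\Delta_\phi/4}=\Big(\int e^{-e_\phi^2/8}dP\Big)^n\le\exp\big(-cn\|e_\phi\|_{L^2(P)}^2\big).
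$$
Consequently,
$$
\mathbb E\sum_t\sum_{\phi\in\mathcal F_t}\exp\big(cn\|e_\phi\|_{L^2(P)}^2-\Delta_\phi/4-\operatorname{pen}(t)\big)\le1.
$$
Keep only the selected term and apply Jensen's inequality. By minimality, for every fixed $t$ and $\phi\in\mathcal F_t$,
$$
cn\,\mathbb E\|e_{\hat\phi}\|_{L^2(P)}^2\le\mathbb E\big[\Delta_{\hat\phi}/4+\operatorname{pen}(\hat t)\big]\le\tfrac n4\|e_\phi\|_{L^2(P)}^2+\operatorname{pen}(t).
$$

Let $t_i$ be the smallest grid value that is at least $[u^*]_{\Omega_i}$, so that $t_i\le2[u^*]_{\Omega_i}+1/n$. Taking $\phi\in\mathcal F_{t_i}$ closest to $f$ and summing over the cubes gives
$$
\mathbb E\,\mathcal R(\hat f)\le\frac CN\sum_i\varepsilon_{t_i}^2+C\frac{N\log n}n.
$$
Since $2d/D<1$, concavity bounds the right side by
$$
C\big(h^{k-2}S(u^*)/N\big)^{2d/D}(N/n)^\beta+C\frac{N\log n}{n}.
$$
The rounding term $n^{-2d/D}(N/n)^\beta$ has been absorbed, as it is at most $N/n$. Substituting $h=N^{-1/d}$ gives (3). ∎

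### C.3 Proof of Theorem 3.3

Choose $\eta>0$ so that
$$
\beta p'/2+7\eta<1-\beta,\qquad9\eta<2\beta/(d+2). \tag{11}
$$
This is possible because $\beta p'/2<\beta p/2=1-\beta$. Extending $\rho_i$ by $+\infty$, we may assume that $R=n^\eta$. We consider only targets with $g=0$, so the regularizers are fixed. Put $\varepsilon=n^{-\beta/2-\eta}$, and write $\|\cdot\|_{n_i}$ for the empirical $L^2$ norm on $\Omega_i$.

**Step 1: compressing the neighbors.** On a section $\{x_l=\text{const}\}$ of $\overline\Omega$, a neuron $\sigma_j(w\cdot x-b)$ is either a bounded multiple of a neuron in $d-1$ variables, or a polynomial of degree at most $j$ with bounded coefficients. Such polynomials have bounded Barron norm, because they are combinations of ridge polynomials. Hence, for $u\in R\mathbb B$ and $|\alpha|\le2$, the restriction of $\partial^\alpha u$ lies in $CR\,\mathbb B_{d-1,k-|\alpha|}$.

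Give $\partial\Omega_i$ the measure $\nu_i=\sum_{l\sim i}\nu_{il}$, treating its faces as disjoint. Let $z_i$ equal $T\hat u_l$ on the face shared with $\Omega_l$. Using Lemma A.2, encode the derivatives of order at most two of each neighbor, on the shared face, to uniform accuracy $c\,\varepsilon n^{-\eta}$. The code determines a function $\tilde z_i$ with
$$
\|z_i-\tilde z_i\|_{L^2(\nu_i)}\le\varepsilon.
$$
Append the index of the selected tuning candidate. The total number of bits is
$$
q\le CN(Rn^\eta/\varepsilon)^{p'}\log n\le Cn^{\beta p'/2+7\eta}\log n.
$$
By (11), $\max\{N,q\}\le n^{1-\beta}\le nr_{n,N}$ for large $n$.

Let $\tilde u_i$ minimize (1) with $z_i$ replaced by $\tilde z_i$. The ball $R\mathbb B$ is compact, so the measurable maximum theorem lets us choose $\tilde u_i$ as a measurable function of the local data and the message. The resulting estimator $\tilde f$ is $N$-local with budget $q$. Theorem 3.1 gives
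$$
\sup_{u^*\in\mathbb B\cap C_c^\infty(\Omega)}\mathbb E\,\mathcal R(\tilde f)\ge c\,r_{n,N}. \tag{12}
$$

**Step 2: stability.** Let $v=\hat u_i-\tilde u_i$. Both minimization problems are convex and have the same quadratic part. Adding their variational inequalities gives
$$
\|\mathcal Lv\|_{n_i}^2+\|Tv\|_{L^2(\nu_i)}^2\le\langle Tv,z_i-\tilde z_i\rangle_{L^2(\nu_i)}.
$$
Therefore $\|\mathcal Lv\|_{n_i}\le\varepsilon/2$.

**Step 3: from the empirical norm to the population norm.** Let $\mathcal H=\mathcal L(2R\mathbb B)$. We claim that, outside an event of probability at most $e^{-n^c}$ that depends only on the locations,
$$
\phi\in\mathcal H,\quad\|\phi\|_{n_i}\le\varepsilon\quad\Longrightarrow\quad\|\phi\|_{L^2(P_i)}<4\varepsilon\qquad\text{for every }i. \tag{13}
$$
The class $\mathcal H$ is star-shaped about zero. It is therefore enough to show that $\|\phi\|_{n_i}>\varepsilon$ on the set $\mathcal H_i=\{\phi\in\mathcal H:\|\phi\|_{L^2(P_i)}=4\varepsilon\}$.

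Since $k\ge3$, each $\phi\in\mathcal H$ is bounded by $CR$ and is $CR$-Lipschitz. If $s=\sup_{\Omega_i}|\phi|$, then $|\phi|\ge s/2$ on a set of $P_i$-measure at least $c(s/R)^d$. For $\phi\in\mathcal H_i$, this gives $s^{d+2}\le CR^d\varepsilon^2$, and so
$$
s^2\le CR^2\varepsilon^{4/(d+2)}.
$$

Condition on $n_i\ge n/(2N)$, which fails with probability at most $e^{-n/(8N)}$. For fixed $\phi\in\mathcal H_i$, the multiplicative Chernoff bound gives
$$
\Pr\big(\|\phi\|_{n_i}^2\le8\varepsilon^2\big)\le\exp(-2n_i\varepsilon^2/s^2)\le\exp\big(-c\,n^{1-\beta+2\beta/(d+2)-5\eta}\big).
$$
By Lemma A.2, $\mathcal H_i$ has an $\varepsilon$-net in the uniform norm, with centers in $\mathcal H_i$, whose log-cardinality is at most
$$
C(R/\varepsilon)^p\log n\le Cn^{1-\beta+4\eta}\log n.
$$
By (11), we may take a union bound over this net and over the cubes. Outside the resulting event, every $\phi\in\mathcal H_i$ has $\|\phi\|_{n_i}>(\sqrt8-1)\varepsilon>\varepsilon$. This proves (13).

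Steps 2 and 3 give, uniformly in $u^*$,
$$
\mathbb E\int(\hat f-\tilde f)^2dP\le16\varepsilon^2+CR^2e^{-n^c}=o(n^{-\beta}).
$$
Since $\mathcal R(\tilde f)\le2\mathcal R(\hat f)+2\int(\hat f-\tilde f)^2dP$, the theorem follows from (12). ∎

### C.4 Proof of Corollary 3.1

The upper bound follows from (3) and (4). If $N\le nr_{n,N}$, the lower bound is Theorem 3.1. Otherwise $N/n>r_{n,N}$, and we apply Proposition B.1 with $M=1$, $\delta=\delta_0$, $\Gamma=\emptyset$, $q=0$ and $V=cN/n$. The conditions (6) hold for small $c$, because $N\le n$ and $\Lambda\le1/N$.

Finally, $1-\gamma=(d+2k-2)/D>1/2$. Hence $N\le n^{d/(d+2k-2)}/\log^2n$ implies $N\log n\le nr_{n,N}$, which gives the last assertion. ∎

## Appendix D. Related Work

**Theory on PINNs and XPINNs.** The question studied here, and the idea of comparing local Barron norms with local sample sizes, come from [1]. De Ryck, Jagtap and Mishra [4] proved upper bounds for XPINNs on the Navier–Stokes equations. The minimax results in [5, 6] concern classical smoothness classes and estimators that see all the data.

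**Estimation in Barron spaces.** For $N=1$, the exponent $\beta$ is the known regression exponent for ReLU$^{k-2}$ variation balls [7, 8, 9], and we claim no novelty for it. Families of ridge functions were used for lower bounds in [10, 20, 21]. Parhi and Nowak [7] showed that linear estimators are suboptimal on these balls, and Donoho and Johnstone [19] earlier contrasted projection methods with kernel methods. Our estimators may be arbitrarily nonlinear, and the restriction is on which labels they see. E and Wojtowytsch [22] observed that a locally Barron function need not be globally Barron. The cost found here arises for smooth targets that are globally Barron.

**Local and distributed estimation.** Localized kernel methods are analyzed in [13, 14]. Lower bounds under communication constraints are proved in [15, 16], where the samples are split at random and the machines report to a center. The use of Gaussian priors with limited messages appears in [15]. Our setting has a spatial split and a separate message for each subdomain. The new ingredient is to match the number of ridge directions to the subdomain volume, which gives (8) for every measurable set.
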